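# Learning Many Concepts from Pairs

Claude

*Autonomous unpublished manuscript*

**Keywords:** concept learning, semi-supervised learning, statistical queries, halfspaces, decision lists, log-rank conjecture.

**Abstract.** In the semi-supervised model of Board and Pitt (1989), $r$ disjoint concepts over $n$ variables must be learned from random pairs of examples marked only *same* or *different*. Their algorithms take time $n^{\Theta(r)}$. It is shown that every family learnable by statistical queries, including halfspaces with no margin assumption, can be learned from pairs under any distribution in time $(nr)^{O(\sqrt r)}$. For decision lists the time is $(nr)^{O(\log r)}$. In terms of query complexity, a polynomial bound for all such families is impossible, and a quasi-polynomial bound would imply the log-rank conjecture.

## 1. Introduction

Board and Pitt (1989) asked what can be learned when a teacher never names a class, and says only whether two random examples belong together. They called this *ss-learning*, and gave algorithms for monomials, $k$CNF, $k$DNF and $k$-decision lists. These first learn the relation "same concept" as a single concept on pairs, which puts the number $r$ of concepts into the exponent of the running time. Their main open problem concerns this dependence on $r$. They also ask how far ss-learnability extends among the pac-learnable families. For halfspaces, their method would require a predictor for unions of $r$ halfspaces.

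Two classes are by now well understood. Blum and Mitchell (1998) turn a weak predictor and same-class pairs into noisy labels, and Balcan and Blum (2010) dispense with the weak predictor for halfspaces. See also Bao, Niu, and Sugiyama (2018). For many classes there are consistency results (Zhang et al., 2020) and guarantees for minimizers of contrastive losses (Arora et al., 2019; HaoChen et al., 2021), but these do not bound the time needed to find a minimizer. Fotakis et al. (2021) simulate statistical queries from coarse labels, provided that the labels determine the frequency of each class.

Pairs do not have that property. They reveal the vectors of class frequencies in different regions only up to a common rotation of $\mathbf R^r$, and searching through all directions for one class again takes time exponential in $r$.

We show that this search can be avoided, and we relate the remaining cost to monochromatic rectangles in matrices of low rank.

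1. **Every family that is efficiently learnable by statistical queries is ss-learnable in time $(nr)^{O(\sqrt r)}\,\mathrm{poly}(1/\epsilon,1/\delta)$** (Theorem 5.1). No labeled example, margin or distributional assumption is needed.
2. **Decision lists are ss-learnable in time $(nr)^{O(\log r)}\,\mathrm{poly}(1/\epsilon,1/\delta)$** (Theorem 4.1). This covers all four Boolean families named above.
3. **Some family is learnable with polynomially many statistical queries on labeled examples, but needs superpolynomially many on pairs.** A quasi-polynomial bound for all such families would prove the log-rank conjecture (Corollaries 6.2 and 6.3).

Section 2 fixes the definitions, and Section 3 reduces ss-learning to finding one nearly pure region. Sections 4 and 5 give the two algorithms, and Section 6 gives the lower bound. Section 7 lists what remains open.

## 2. Notation, definitions, and background

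Let $X=\{0,1\}^n$, and let $F=\bigcup_n F_n$ be a family of concepts. We identify sets with their indicator functions. The targets are disjoint concepts $f_1,\dots,f_r\in F_n$, where $r\ge2$, and $D$ is an arbitrary distribution on their union. Write $c(x)=i$ if $x\in f_i$. The oracle LABELED-PAIRS returns independent $x,y\sim D$ and a bit telling whether $c(x)=c(y)$. Expectations are over $D$ unless marked otherwise, and the *mass* of a set is its probability. Running times count arithmetic operations on real numbers.

The following is equivalent to the success criterion of Board and Pitt.

**Definition 2.1.** A collection of hypotheses is *$\epsilon$-close* to the targets if there is an injection $I$ from a subcollection to $\{1,\dots,r\}$ with this property: with probability at least $1-\epsilon$, a point $x\sim D$ lies in exactly one hypothesis $g$, and $I(g)=c(x)$. An algorithm *ss-learns* $F$ if, given $n,r,\epsilon,\delta$ and LABELED-PAIRS, it outputs an $\epsilon$-close collection with probability at least $1-\delta$.

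**Definition 2.2** (Kearns, 1998). A *statistical query* for a concept $f$ is a function $\phi:X\times\{0,1\}\to[-1,1]$. It is answered by any number within a given tolerance of $\mathbf E\,\phi(x,f(x))$. The family $F$ is *sq-learnable* if, for every $f\in F_n$ and every distribution, one algorithm finds a hypothesis of error at most $\epsilon$ with probability at least $3/4$. The algorithm uses only statistical queries, and its time and inverse tolerance are polynomial in $n$ and $1/\epsilon$.

**Definition 2.3.** A *pair-query algorithm of cost $q$* has unlimited unlabeled examples. It sees LABELED-PAIRS only through $q$ expectations of functions $X\times X\times\{0,1\}\to[-1,1]$, each with tolerance $1/q$.

Fix $M$ efficiently decidable subsets of $X$, called *conditions*, one of which is $X$. A *decision list* is a sequence of conditions ending with $X$, each carrying a bit. Its value at $x$ is the bit of the first condition that contains $x$.

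**Theorem 2.4.**

1. Every sq-learnable family is pac-learnable, in terms of the hypotheses of its sq-learner.
2. Decision lists over $M$ conditions are pac-learnable and sq-learnable, in time that is also polynomial in $M$.
3. Halfspaces over $\{0,1\}^n$ are sq-learnable.

Part 1 is due to Kearns (1998), and part 2 to Rivest (1987) and Kearns (1998). Part 3 follows from the algorithm of Dunagan and Vempala (2008), in the statistical form given by Balcan and Feldman (2015).

## 3. Learning from a pure region

**Definition 3.1.** A set $R$ is *$\kappa$-pure* if $D(R\cap f_i)\ge(1-\kappa)D(R)$ for some $i$. A *$\mu$-finder* takes $\kappa$ and a confidence parameter, and outputs a list of sets, described by programs. For every $D$, with the stated confidence, the list includes a $\kappa$-pure set of mass at least $\mu$. Here $\mu$ may depend on $n$ and $r$, but not on $\kappa$.

**Lemma 3.2.** Suppose $F$ has a pac-learner and a $\mu$-finder. Then $F$ can be ss-learned with at most $r$ calls to the finder, where $1/\kappa$ is polynomial in $n,r,1/\mu,1/\epsilon,1/\delta$. The total time is polynomial in these quantities and the time of the finder. The hypotheses are those of the pac-learner.

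*Proof.* Let $\epsilon'=\epsilon\mu/(32r)$. Let $m$ examples suffice to pac-learn with error $\epsilon'$ and failure probability $\delta/(4r)$, and put $\kappa=\delta/(16rm)$.

Proceed in stages. Let $Y$ be the set not covered by earlier hypotheses. Estimate $D(Y)$ within $\epsilon/4$, and stop if the estimate is below $\epsilon/2$. Otherwise $D(Y)\ge\epsilon/4$, and we run the finder on $D$ conditioned on $Y$ by discarding pairs outside $Y\times Y$.

Two points from a $\kappa$-pure set are marked *same* with probability at least $1-2\kappa$. Conversely, if that probability is at least $1-4\kappa$, the set is $4\kappa$-pure. By sampling we can therefore select a $4\kappa$-pure set $R\subseteq Y$ with $D(R)\ge\epsilon\mu/8$. Its majority concept $f_i$ has not been learned before, since each learned concept has mass at most $\epsilon'$ in $Y$.

Draw $m$ pairs $(x,y)$ with $x\in R$, and label $y$ positive when the pair is marked *same*. With probability at least $1-\delta/(4r)$, all the points $x$ lie in $f_i$. This event is independent of the points $y$, which are then correctly labeled examples of $f_i$. The pac-learner returns a hypothesis of error at most $\epsilon'$.

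After at most $r$ stages we stop, with total error at most $3\epsilon/4+r\epsilon'\le\epsilon$. Allow total failure probability $\delta/4$ for the finder and $\delta/4$ for the estimates. □

If the pac-learner uses statistical queries, the impurity of $R$ changes each answer by at most $8\kappa$, and $\kappa$ can be taken well below the tolerance. Both finders below use labeled pairs only to estimate expectations. Our upper bounds therefore hold for pair-query algorithms as well.

## 4. ss-Learning decision lists

**Theorem 4.1.** Decision lists over $M$ conditions are ss-learnable in time $(rM)^{O(\log r)}\,\mathrm{poly}(n,1/\epsilon,1/\delta)$.

The idea is to search for regions whose mixtures of concepts are linearly independent. Only about $r$ such regions can exist, so a search for many more must fail. We organize the search so that it cannot fail without passing through a pure region. The recursion is modeled on the rank-halving protocols of Lovász and Saks (1993) and Nisan and Wigderson (1995).

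Let $\Gamma=r(M+1)$, and let $h$ be the least positive integer with $2^h>r(3h+2)$. Thus $h=O(\log r)$. Put $\theta=\Gamma^{-h}$ and $\lambda=\theta^2/(2\Gamma)$.

**Definition 4.2.** For a set $S$, let $v(S)=(D(S\cap f_i))_{i\le r}$. The *score* of $S$ after a sequence $B$ of sets is $v(S)^\top\Lambda_B^{-1}v(S)$, where
$$\Lambda_B=\lambda I+\sum_{S'\in B}v(S')v(S')^\top .$$

The inner product $\langle v(S),v(S')\rangle$ is the probability that a pair lies in $S\times S'$ and is marked *same*. Let $G$ be the Gram matrix of the vectors of $B$, and let $g$ list their inner products with $v(S)$. The score equals
$$\lambda^{-1}\bigl(\|v(S)\|^2-g^\top(\lambda I+G)^{-1}g\bigr).$$
It can therefore be estimated within $\Gamma/2$ in time polynomial in $|B|$ and $1/\lambda$. We use fresh pairs for each estimate, and assume below that all estimates are this accurate.

Call $S$ *new* after $B$ if its estimated score is at least $3\Gamma/2$. A *chain* is a sequence of sets in which each is new after its predecessors.

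**Lemma 4.3.**

(a) If $f_i$ is disjoint from every set of $B$ and $D(S\cap f_i)\ge\theta$, then $S$ is new after $B$.

(b) A new set has mass at least $\theta/2$.

(c) There is no chain of length $2^h$.

*Proof.* In (a), the $i$th coordinate vector is an eigenvector of $\Lambda_B$ with eigenvalue $\lambda$. The score is therefore at least $\theta^2/\lambda=2\Gamma$.

A new set has score at least $\Gamma$, so $D(S)^2\ge\|v(S)\|^2\ge\lambda\Gamma=\theta^2/2$. This gives (b).

For (c) we use a standard determinant argument (see Abbasi-Yadkori, Pál, & Szepesvári, 2011). Appending a set multiplies $\det\Lambda_B$ by one plus its score, and all eigenvalues of $\Lambda_B$ are at most $\lambda+|B|$. A chain of length $L=2^h$ would give
$$\Gamma^L\le(1+L/\lambda)^r\le\Gamma^{r(3h+2)},$$
contrary to the choice of $h$. □

The next procedure either returns $2^j$ subsets of $S$ that extend the chain $B$, or returns *fail*. Along the way it records candidate regions.

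**Procedure EXPLORE$(S,B,j)$**

1. If $j=0$, return $(S)$ if $S$ is new after $B$, and *fail* otherwise.
2. Set $Y=S$, and declare every condition alive.
3. Call EXPLORE$(Y\cap Z,B,j-1)$ for each live condition $Z$. If the call for some $Z$ fails, replace $Y$ by $Y\setminus Z$, declare $Z$ dead, and restart this step.
4. Each live $Z$ has now returned a sequence $B_Z$ of subsets of $Y\cap Z$. Record all these sets $Y\cap Z$.
5. For each live $Z$, call EXPLORE$(Y,BB_Z,j-1)$. If some call returns a sequence $B'$, return $B_ZB'$. Otherwise return *fail*.

**Lemma 4.4.** Suppose that $f_i$ is disjoint from every set of $B$, that $D(S\cap f_i)\ge\theta(M+1)^j$, and that EXPLORE$(S,B,j)$ fails. Then a subset of $f_i$ of mass at least $\theta/2$ is recorded.

*Proof.* We use induction on $j$. The case $j=0$ cannot occur, by Lemma 4.3(a).

For $j>0$, step 3 divides $S$ into the final set $Y$ and at most $M$ removed pieces. In one of these, $f_i$ has mass at least $\theta(M+1)^{j-1}$. If it is a removed piece, the call on that piece failed, and the induction hypothesis applies.

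Otherwise it is $Y$. Then $Y$ is nonempty, so the condition $X$ is alive. Let $Z$ be the first live condition in the list for $f_i$. Dead conditions are disjoint from $Y$, so $f_i$ is constant on $Y\cap Z$.

If the constant is 1, the recorded set $Y\cap Z$ lies in $f_i$. It contains a new set, so its mass is at least $\theta/2$. If the constant is 0, then $f_i$ is disjoint from every set of $BB_Z$. The corresponding call in step 5 failed, and the induction hypothesis applies to it. □

To complete the proof of Theorem 4.1, run EXPLORE$(X,\emptyset,h)$. It fails by Lemma 4.3(c). Some concept has mass at least $1/r\ge\theta(M+1)^h$, so a perfectly pure set of mass at least $\theta/2$ is recorded. Each call makes $O(M^2)$ recursive calls. We thus have a $\theta/2$-finder running in time $(rM)^{O(\log r)}$, apart from polynomial factors, and Lemma 3.2 applies. □

**Corollary 4.5.** For fixed $k$, the families of $k$-decision lists, $k$CNF and $k$DNF are ss-learnable, with hypotheses from the same family, in time $(nr)^{O(\log r)}\,\mathrm{poly}(1/\epsilon,1/\delta)$.

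*Proof.* Each consists of decision lists over the $O(n^k)$ monomials of size at most $k$. Use the family's own pac-learner in Lemma 3.2. □

## 5. ss-Learning every statistical query family

**Theorem 5.1.** Every sq-learnable family is ss-learnable in time
$$(nr)^{O(\sqrt r)}\,\mathrm{poly}(1/\epsilon,1/\delta).$$
The degree of the last polynomial does not depend on $r$.

We first describe the idea. Represent the concepts by orthonormal vectors $e_1,\dots,e_r$, and maintain a regression estimate $P(x)$ of $e_{c(x)}$. Pairs let us compute such an estimate up to a rotation. We improve it whenever we find a function correlated with its error, as in multicalibration (Hébert-Johnson et al., 2018).

Suppose we have a region in which the estimated probability of some concept $f_i$ stays away from both 0 and 1. If no improvement were available, we could reweight the positive examples of $f_i$ to imitate the whole region, and do the same with the negative examples. The sq-learner would then be unable to tell them apart, a contradiction.

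The difficulty is to find this region without knowing the direction $e_i$. We intersect about $\sqrt r$ random halfspaces, a device from Rothvoss's (2014) proof of Lovett's (2016) bound for matrices of low rank.

A *test* is a function $X\to[-1,1]$. The first lemma answers queries as though the labels were random, a standard technique (Blum et al., 1994; Feldman, 2017).

**Lemma 5.2.** If $F$ is sq-learnable, there are $\tau=1/\mathrm{poly}(n)\le1/16$ and a polynomial-time procedure that turns unlabeled examples from any distribution $\nu$ into a list $\Psi$ of tests with the following property. Fix $f\in F_n$ and distributions $\nu_1,\nu_0$, one supported on $f$ and the other on its complement. With probability at least $1/2$, some $\psi\in\Psi$ and $a\in\{0,1\}$ satisfy
$$|\mathbf E_{\nu_a}\psi-\mathbf E_\nu\psi|>\tau .$$

*Proof.* Let $2\tau\le1/8$ be a tolerance sufficient for error $1/4$. Run the learner, within its time bound, and answer each query $\phi$ by an estimate of $\mathbf E_\nu[\phi(x,0)+\phi(x,1)]/2$. With probability at least $3/4$, all estimates are within $\tau$. Let $\Psi$ contain all the functions $\phi(\cdot,0)$ and $\phi(\cdot,1)$, together with the final hypothesis.

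Suppose the estimates are accurate and no test has the stated property. Then every answer is valid for the target $f$ under $(\nu_0+\nu_1)/2$. Yet the hypothesis has error at least $1/2-\tau>1/4$ under that distribution. This happens with probability at most $1/4$. □

**Definition 5.3.** Given $P:X\to\mathbf R^r$ and an orthonormal basis $e_1,\dots,e_r$, the *residual* of a bounded function $\phi$ is
$$\rho(\phi)=\bigl\|\mathbf E[(e_{c(x)}-P(x))\,\phi(x)]\bigr\|.$$

The following procedure is given $P$ and $\kappa$, but not the basis. Its parameters are
$$d=r+1,\qquad\theta=\frac{\kappa}{8r},\qquad\gamma=\frac1{4\sqrt d},\qquad\beta=\frac\tau6,$$
$$j=\lceil\gamma^{-1/2}\ln(2/\beta)\rceil,\qquad j'=\lceil100\ln(1/\beta)\rceil .$$
Let $t$ be the least integer with $t\ge2j/\sqrt\gamma$ and $(1+\gamma/4)^t\ge16d/\beta$. Then $t=O(\sqrt r\log(nr))$.

**Procedure TRIAL$(P)$**

1. Let $H=\{x:\|P(x)\|>0.99\}$. Output as tests the $r$ coordinates of $1_HP/\|P\|$.
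2. Draw $x_0\sim D$. With equal probability, let $R$ be $X\setminus H$ or $\{x:\|P(x)-P(x_0)\|\le0.64\}$. Record $R$, and output the test $1_R$.
3. Let $Q(x)=(1,P(x))\in\mathbf R^d$ and $\Sigma=\mathbf E[1_RQQ^\top]$. Estimate $\Sigma$ within $\theta^2/8$ in operator norm, and add $3\theta^2I/8$ to obtain $\hat\Sigma$. Put $b=\hat\Sigma^{-1/2}Q$ and $u=b/\|b\|$.
4. Draw standard Gaussian vectors $\xi_1,\dots,\xi_t\in\mathbf R^d$. Let $S=\{x\in R:\langle\xi_l,u(x)\rangle\ge0\text{ for all }l\}$. Let $\nu$ be the distribution proportional to $1_S\|b\|^2D$.
5. Apply Lemma 5.2 to $\nu$, using rejection sampling. For every $\psi\in\Psi\cup\{1\}$, output the tests
$$\psi\,1_S\,(\theta\|b\|/6)\,u^\alpha\quad(|\alpha|<j),\qquad \psi\,1_S\,(\theta\|b\|/6)^2\,(Q/3)^\alpha\quad(|\alpha|<j').$$

Here $u^\alpha$ denotes a monomial of degree $|\alpha|$ in the coordinates of $u$. Tests are clipped to $[-1,1]$, and a trial that exceeds the time bound below is abandoned. Neither precaution affects the successful trials analyzed next.

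**Lemma 5.4.** There is a number $\eta\ge\kappa^2(nr)^{-O(\sqrt r)}$ such that the following holds for every $P$ and every orthonormal basis. A trial takes $\mathrm{poly}(1/\eta)$ steps and evaluations of $P$. With probability at least $\eta$, it records a $\kappa$-pure set of mass at least $1/(4r)$ or outputs a test of residual greater than $\eta$.

*Proof.* We fix $\eta$ at the end, subject to $\eta\le\min\{\theta,1/(200r)\}$. At each point we may assume that the trial has not already succeeded.

*The region $R$.* We claim that, with probability at least $1/(8r)$, there is an index $i$ for which one of the pairs
$$(\chi,g)=(f_i,\ \langle e_i,P\rangle),\qquad(\chi,g)=(1-f_i,\ 1-\langle e_i,P\rangle)$$
satisfies
$$|g|\le0.99\ \text{ and }\ \|Q\|\le3\ \text{ on }R,\qquad\mathbf E[1_R\chi]\ge2\theta. \tag{1}$$

If $D(H)\le1/2$, take $R=X\setminus H$ and the first pair, with $f_i$ the heaviest concept in $R$.

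If $D(H)>1/2$, the tests of step 1 give
$$\mathbf E\Bigl[1_H\Bigl(\bigl(1-\langle e_{c(x)},P/\|P\|\rangle\bigr)+\bigl(\|P\|-0.99\bigr)\Bigr)\Bigr]\le0.01D(H)+r\eta\le0.02D(H).$$
Both summands are nonnegative on $H$, so their sum is at most $0.04$ on at least half of the mass of $H$. There $\|P-e_{c(x)}\|\le\sqrt{0.08}+0.03<0.32$. Hence, for some $i$, the set $\{x:\|P(x)-e_i\|\le0.32\}$ has mass at least $1/(4r)$.

If $x_0$ falls in this set, the second choice of $R$ contains the set, and $\|P-e_i\|\le0.96$ throughout $R$. Either $R$ is $\kappa$-pure and the trial has succeeded, or (1) holds for the second pair. This proves the claim.

For either pair and every bounded $\phi$,
$$|\mathbf E[(\chi-g)\phi]|\le\rho(\phi). \tag{2}$$
Taking $\phi=1_R$ gives $\mathbf E[1_Rg]\ge\theta$, and so $\mathbf E[1_Rg^2]\ge\theta^2$.

*The change of coordinates.* With probability at least $1/2$, step 3 yields
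$$\Sigma+\theta^2I/4\preceq\hat\Sigma\preceq\Sigma+\theta^2I/2.$$
Then $\|b\|\le6/\theta$ on $R$. Write $g=\langle a,Q\rangle$ with $\|a\|^2\le2$, and let $A=\|\hat\Sigma^{1/2}a\|$. We have $\theta^2\le A^2\le2\mathbf E[1_Rg^2]$.

The measure $\omega=1_R\|b\|^2D$ has total weight $\mathrm{tr}(\hat\Sigma^{-1}\Sigma)\le d$. For a sign $\sigma$, let $w$ be the unit vector $\sigma\hat\Sigma^{1/2}a/A$, and put $z(x)=\langle w,u(x)\rangle$. Then
$$g=\sigma A\|b\|z,\qquad\int z^2\,d\omega\ge\tfrac12 .$$
Points with $|z|<2\gamma$ contribute at most $1/4$ to this integral, and $|z|\le1$ everywhere. We can therefore choose $\sigma$ so that
$$\omega(z\ge2\gamma)\ge1/8. \tag{3}$$

*A polynomial.* Let $C_j$ be the Chebyshev polynomial of degree $j$, and set
$$T(z)=C_j\Bigl(\frac{1+\gamma-2z}{1-\gamma}\Bigr)\Big/C_j\Bigl(\frac{1+\gamma}{1-\gamma}\Bigr)=\prod_{l=1}^j\Bigl(1-\frac z{z_l}\Bigr).$$
Its roots $z_l$ lie in $[\gamma,1]$. The denominator is at least $e^{2j\sqrt\gamma}/2$. Since $C_j'(y)/C_j(y)\le j/\sqrt{y^2-1}$ for $y>1$, we also have $\sum_l1/z_l=|T'(0)|\le j/\sqrt\gamma$. Consequently
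$$|T|\le\beta\ \text{ on }[\gamma,1],\qquad0\le T\le1\ \text{ on }[0,\gamma],\qquad1\le T(z)\le e^{|z|j/\sqrt\gamma}\ \text{ for }z\le0. \tag{4}$$
In particular, the polynomial $(1-T(z))/z$ is nonnegative on $[-1,1]$.

*The random halfspaces.* Condition on $\langle\xi_l,w\rangle\ge0$ for all $l$, an event of probability $2^{-t}$. A point $x\in R$ then lies in $S$ with probability $s(z(x))^t$, where $s(z)=1/2+\arcsin(z)/\pi$.

We have $s(2\gamma)\ge(1+\gamma/4)s(\gamma)$, and $s(z)\le e^{-|z|/2}/2$ for $z\le0$. By (4) and the choice of $t$, it follows that $|T(z)|s(z)^t\le s(\gamma)^t$ for every $z\in[-1,\gamma)$. Consider the random variable
$$U=\omega(S)-\beta^{-1}\int_{S\cap\{z<\gamma\}}|T(z)|\,d\omega .$$
By (3), its conditional expectation is at least
$$s(2\gamma)^t/8-d\,s(\gamma)^t/\beta\ \ge\ s(2\gamma)^t/16\ \ge\ 2^{-t}/16 .$$
As $U\le d$, we have $U\ge2^{-t}/32$ with conditional probability at least $2^{-t}/(32d)$. In that event
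$$\omega(S)\ge2^{-t}/32,\qquad\mathbf E_\nu|T(z)|\le2\beta. \tag{5}$$

*The two imitations.* Define the nonnegative weights
$$h_1=\frac{1_S\|b\|}{A\,\omega(S)}\cdot\frac{1-T(z)}z,\qquad h_0=\frac{1_S\|b\|^2}{\omega(S)}\sum_{l<j'}g^l .$$
They satisfy the identities of signed measures
$$g\,h_1D=\sigma(1-T(z))\,\nu,\qquad(1-g)\,h_0D=(1-g^{j'})\,\nu. \tag{6}$$
By (1), $|g|^{j'}\le\beta$ on $S$.

Expand the powers of $z=\langle w,u\rangle$ and $g=\langle3a,Q/3\rangle$. This expresses $h_1\psi$ and $h_0\psi$ as linear combinations of the step 5 tests belonging to $\psi$. In each combination, the absolute values of the coefficients sum to at most
$$\Lambda=1152\cdot2^t\theta^{-2}\Bigl[\bigl((1+1/\gamma)\sqrt d\bigr)^j+j'\bigl(3\sqrt{2d}\bigr)^{j'}\Bigr].$$
Since $j=O(r^{1/4}\log(nr))$ and $j'=O(\log(nr))$, we have $\Lambda\le\kappa^{-2}(nr)^{O(\sqrt r)}$.

Require $\eta\le\beta/\Lambda$. If all tests belonging to $\psi$ have residual at most $\eta$, then (2), (5) and (6) give
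$$|\mathbf E[\chi h_1\psi]-\sigma\mathbf E_\nu\psi|\le3\beta,\qquad|\mathbf E[(1-\chi)h_0\psi]-\mathbf E_\nu\psi|\le3\beta. \tag{7}$$

We may assume (7) for $\psi=1$. This forces $\sigma=1$, because $\chi h_1\ge0$. It also shows that $\chi h_1D$ and $(1-\chi)h_0D$ have total weight within $3\beta$ of 1. Normalize them to distributions $\nu_1$ and $\nu_0$. One is supported on $f_i$, the other on its complement, and neither depends on $\Psi$.

Any $\psi$ satisfying (7) has expectations under $\nu_1$ and $\nu_0$ within $6\beta=\tau$ of $\mathbf E_\nu\psi$. By Lemma 5.2, with probability at least $1/2$ some $\psi\in\Psi$ violates (7). One of its tests then has residual greater than $\eta$.

Multiplying the probabilities above gives at least $4^{-t}/(1024rd)$. Take
$$\eta=\min\{\theta,\ 1/(200r),\ \beta/\Lambda,\ 4^{-t}/(2048rd)\}.$$
By (5), the density of $\nu$ with respect to $D$ is $O(2^t/\theta^2)$. So rejection sampling finishes within $\mathrm{poly}(1/\eta)$ steps, except with probability $\eta$. There are at most $(d+1)^j+(d+1)^{j'}$ tests for each $\psi$, and the time bound follows. □

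It remains to compute the estimates $P$. Let $\Phi=(\phi_1,\dots,\phi_\ell)$ be a vector of tests, with repetitions allowed. Using the standard basis of $\mathbf R^r$, define
$$J(\Phi)=\min_W\ \bigl\{\mathbf E\|e_{c(x)}-W\Phi(x)\|^2+\|W\|_F^2\bigr\}\in[0,1].$$
The minimizer is $W=V(C+I)^{-1}$, where $V=\mathbf E[e_{c(x)}\Phi^\top]$ and $C=\mathbf E[\Phi\Phi^\top]$. Write $P^*=W\Phi$.

**Lemma 5.5.** From $\mathrm{poly}(\ell,r,1/\eta)$ pairs one can compute, with high probability, a function $P$ such that $\sup_x\|P(x)-\Omega P^*(x)\|\le\eta/2$ for some orthogonal matrix $\Omega$.

*Proof.* The entries of $V^\top V$ are $\mathbf E[\phi_l(x)\phi_{l'}(y)1_{\text{same}}]$. Estimate them, take the nearest positive semidefinite matrix of rank at most $r$, and factor it as $\hat V^\top\hat V$ with $\hat V\in\mathbf R^{r\times\ell}$. Put $G=V^\top V$ and $\hat G=\hat V^\top\hat V$. Polynomially many pairs make the trace norm $\|\hat G-G\|_1$ smaller than any prescribed inverse polynomial. Moreover,
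$$\min_\Omega\|\hat V-\Omega V\|_F^2=\mathrm{tr}\,\hat G+\mathrm{tr}\,G-2\|\hat G^{1/2}G^{1/2}\|_1\le\|\hat G^{1/2}-G^{1/2}\|_F^2\le\|\hat G-G\|_1 .$$
The last step is the inequality of Powers and Størmer (1970).

Estimate $C$ by its empirical value $\hat C$, and let $P=\hat V(\hat C+I)^{-1}\Phi$. Both $(C+I)^{-1}$ and $(\hat C+I)^{-1}$ have norm at most 1, while $\|V\|$ and $\|\Phi(x)\|$ are at most $\sqrt\ell$. The error is therefore at most $\sqrt\ell\,\|\hat V-\Omega V\|+\ell\,\|\hat C-C\|$. □

To complete the proof of Theorem 5.1, start with no tests and perform $\lfloor8/\eta^2\rfloor+1$ rounds. In each round, compute $P$ from fresh pairs, run many independent trials, and append all their tests to $\Phi$. Apply Lemma 5.4 with the basis $\Omega e_1,\dots,\Omega e_r$. With $O(\eta^{-1}\log(r/(\eta\delta)))$ trials per round, every round contains a successful trial with the required confidence.

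Suppose a round records no $\kappa$-pure set of mass at least $1/(4r)$. Then it outputs a test $\phi$ for which $v=\mathbf E[(e_{c(x)}-P^*)\phi]$ has norm at least $\eta/2$. Giving $\phi$ the coefficient vector $v/2$, and the other new tests coefficient zero, lowers the objective by at least $\|v\|^2/2\ge\eta^2/8$. Since $J\in[0,1]$, this cannot happen in every round.

The recorded sets therefore form the output of a $1/(4r)$-finder. There are $\mathrm{poly}(1/\eta,\log(1/\delta))$ tests in all. Evaluating them in order, and reusing earlier values, takes time polynomial in their number. Lemma 3.2 now gives the theorem. □

**Corollary 5.6.** Halfspaces over $\{0,1\}^n$, and polynomial threshold functions of any fixed degree, are ss-learnable in time $(nr)^{O(\sqrt r)}\,\mathrm{poly}(1/\epsilon,1/\delta)$.

*Proof.* Apply Theorem 2.4, treating monomials of bounded degree as variables. □

## 6. Lower bounds and the log-rank conjecture

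A *rectangle* in a matrix is the product of a set of rows and a set of columns. Its *density* is the fraction of all entries that it contains. We now turn any matrix of low rank without large monochromatic rectangles into a hard ss-learning problem. In this section only queries are counted, and computation is free.

**Theorem 6.1.** There are constants $c_0,c_1>0$ with the following property. Suppose a 0/1 matrix of rank less than $k$, where $k\ge2$, has no monochromatic rectangle of density greater than $1/\Delta$. Then there is a class of concepts over $\{0,1\}^k$ such that:

(a) it is learnable under every distribution with $\mathrm{poly}(k,1/\epsilon)$ statistical queries of tolerance $1/\mathrm{poly}(k,1/\epsilon)$;

(b) any pair-query algorithm that ss-learns up to $2k^2$ of its concepts, with $\epsilon=1/10$ and $\delta=1/2$, has cost at least $\Delta^{c_0}/k^{c_1}$.

Each concept will be a random subset of the ones in a row. Its positive examples nearly identify that row. Pairs, however, show only an average over several rows, and many disjoint groups of rows have the same average.

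*Proof.* By the choice of constants, we may assume that $\Delta$ exceeds any fixed power of $k$. Complementing if necessary, assume that the rank is at most $k$ and that at least half the entries are ones. There are at most $2^k$ distinct rows and $2^k$ distinct columns, so $\Delta\le4^k$.

*A smaller matrix.* Sample $m=\lfloor\sqrt\Delta/2\rfloor$ rows and $m$ columns independently, and let $L=k^2+2$.

In a nonempty maximal all-ones rectangle, choose a basis among its rows. Each of its other rows is a combination of these with coefficients summing to 1. The basis therefore determines the columns of the rectangle, and there are at most $2^{k^2}$ such rectangles. Each has a side of relative size at most $\Delta^{-1/2}$, which receives $L$ samples with probability at most $(m\Delta^{-1/2})^L\le2^{-L}$.

Thus an all-ones $L\times L$ submatrix appears with probability at most $1/4$. At least a quarter of the sampled entries are ones with probability at least $1/3$. Fix a sampled matrix $G$ with that many ones and no such submatrix.

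Name the columns by distinct strings of $\{0,1\}^k$, and let $Z_w$ be the set of ones in row $w$. The set $\mathcal W$ of rows with $|Z_w|\ge m/8$ has size at least $m/8$.

*Groups of rows.* Let $a=k^2$. For each $a$-element set $A\subseteq\mathcal W$, put
$$N_A(x,y)=\sum_{w\in A}G(w,x)G(w,y).$$
This function is determined by its values on pairs of basis columns, so there are at most $(a+1)^a$ possibilities. At least $(|\mathcal W|/(a(a+1)))^a$ sets $A$ therefore share one function.

By the lemma of Erdős and Rado (1960), any family of more than $a!(p-1)^a$ sets of size $a$ contains $p$ sets whose pairwise intersections are all equal. Apply it with $p=\lfloor|\mathcal W|/(a^2(a+1))\rfloor$, and remove the common intersection. We obtain disjoint nonempty sets $A_1,\dots,A_p$ of equal size at most $a$, all with the same function $N$. Let $D(x)$ be proportional to $N(x,x)$. Then $D(x)\le8/m$ for every $x$.

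*The concepts.* Independently for each $t\le p$ and each $x$ in the support of $D$, choose $c_t(x)$ uniformly among the $2N(x,x)$ pairs $(w,b)$ with $w\in A_t$, $x\in Z_w$ and $b\in\{0,1\}$. The class consists of all sets $f_{w,b}=c_t^{-1}(w,b)$. Each row has at most two concepts, both contained in $Z_w$. Each $t$ gives an instance of ss-learning with at most $2k^2$ concepts and the same distribution $D$.

*Part (a).* Consider any distribution and any target $f_{w,b}$. By querying the masses of prefixes, find all points of mass at least $\epsilon/(8L)$, together with their labels. Estimate the mass of the remaining positive examples within $\epsilon/4$. If the estimate is below $\epsilon/2$, output the positive points found.

Otherwise let $\nu$ be the distribution conditioned on the remaining positive examples. Every point has $\nu$-mass at most $1/(2L)$. A basis of maximum volume expresses every row of $G$ in terms of at most $k$ rows, with coefficients in $[-1,1]$. Hence $k+1$ queries estimate $\nu(Z_{w'})$ within $1/(8L)$ for all rows $w'$ at once.

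Keep the rows whose estimate is at least $1-1/(8L)$. These include $w$. If $L$ rows were kept, their common ones would have $\nu$-mass at least $3/4$, and so would occupy more than $L$ columns. This is impossible. Fewer than $2L$ candidate concepts remain, and one query estimates the error of each.

*Part (b).* Let $K_t(x,y)$ indicate that $c_t(x)=c_t(y)$. Its expectation $\bar K$ over the construction does not depend on $t$: it is 1 for $x=y$, and $N(x,y)/(2N(x,x)N(y,y))$ otherwise. Put $E_t=K_t-\bar K$. We claim that the concepts can be fixed so that, for all $t\ne t'$:

1. $|\langle E_t,E_{t'}\rangle|\le m^{-1/3}$ in $L^2(D\times D)$;
2. $D\{x:\pi(c_t(x))=c_{t'}(x)\}\le0.6$ for every map $\pi$ between the two sets of labels.

The first inner product has mean zero, and changing the labels of $x$ changes it by at most $4D(x)$. By McDiarmid's inequality it exceeds its bound with probability at most $2e^{-m^{1/3}/64}$. The second quantity has mean at most $1/2$, so by Hoeffding's inequality it exceeds $0.6$ with probability at most $e^{-m/400}$. A union bound over $p^2$ pairs and $(2a)^{2a}$ maps proves the claim. By property 2, no output is $1/10$-close to two different instances.

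Now take an algorithm of cost $q\le m^{1/6}/3$. Fix its coins and unlabeled examples, and answer its queries as though pairs were marked *same* with probability $\bar K(x,y)$.

For a query $\phi$, the error of this answer on instance $t$ is $|\langle E_t,\phi'\rangle|$, where $\phi'=\phi(\cdot,\cdot,1)-\phi(\cdot,\cdot,0)$ has norm at most 2. If it exceeds $1/q$ on $s$ instances, the Cauchy–Schwarz inequality gives
$$s/q\le2\sqrt{s+s^2m^{-1/3}},$$
and so $s\le8q^2$. All answers are thus valid for all but $8q^3$ instances, and the resulting output is correct for at most one of those.

Let the oracle give these answers whenever they are valid. The algorithm then succeeds on a random instance with probability at most $(8q^3+1)/p$. Since $p=\Omega(m/k^6)$, part (b) follows. □

**Corollary 6.2.** Suppose that every family learnable with polynomially many statistical queries of inverse polynomial tolerance can be ss-learned, for $\epsilon=1/10$ and $\delta=1/2$, at pair-query cost $2^{\mathrm{polylog}(nr)}$. Then the log-rank conjecture holds: every 0/1 matrix of rank $k$ has deterministic communication complexity $\mathrm{polylog}(k)$.

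*Proof.* For each $k$, apply Theorem 6.1 to a matrix whose $\Delta$ is within a factor of two of the supremum. These classes form one family, and the hypothesis gives $\Delta\le2^{\mathrm{polylog}(k)}$. Nisan and Wigderson (1995) proved that monochromatic rectangles of density $2^{-\mathrm{polylog}(k)}$ in all matrices of rank $k$ imply the conjecture. □

**Corollary 6.3.** Some family is learnable with polynomially many statistical queries of inverse polynomial tolerance, yet for infinitely many $n$, ss-learning $r\le2n^2$ of its concepts has pair-query cost at least $2^{(\log_2n)^{1.58}}$.

*Proof.* We use a function of Ambainis (2006), composed with itself as in O'Donnell et al. (2014), and the density argument of Göös et al. (2016).

The polynomial $(z_1z_2+z_2z_3+z_3z_4-z_1z_4)/2$ maps $\{\pm1\}^4$ to $\{\pm1\}$, and fixing two variables never makes it constant. Its $h$-fold composition $g$ has $N=4^h$ variables and degree at most $2^h$. By induction, at least $3^h$ variables must be fixed to make $g$ constant.

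Let $b=8h+4$. Index rows and columns by $x,y\in(\{0,1\}^b)^N$, and take the entry $(1+g(z))/2$, where $z_i=(-1)^{\langle x_i,y_i\rangle}$. Expanding $g$ shows that the rank is at most $((N+1)2^b)^{2^h}=2^{O(h2^h)}$.

Let $(x,y)$ be uniform on a monochromatic rectangle of density $1/\Delta$. Choose a maximal set $I$ of coordinates for which some value of $(x_I,y_I)$ has probability at least $2^{-3b|I|/2}$. That probability is at most $\Delta2^{-2b|I|}$, so $\log_2\Delta\ge b|I|/2$.

Condition on this value, which leaves $x$ and $y$ independent. For a nonempty set $J$ disjoint from $I$, maximality bounds every probability of $(x_J,y_J)$ by $2^{-3b|J|/2}$. The Hadamard matrix on these coordinates has norm $2^{b|J|/2}$, so
$$\Bigl|\mathbf E\prod_{i\in J}z_i\Bigr|\le2^{-b|J|/4}=(2N)^{-|J|}.$$
These bounds sum to less than 1. By Fourier inversion, every assignment to the variables outside $I$ occurs. Hence $|I|\ge3^h$ and $\log_2\Delta=\Omega(h3^h)$. Since $\log_23>1.58$, Theorem 6.1 gives the result. □

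## 7. Conclusion

Same/different pairs suffice for every sq-learnable family with an exponent of order $\sqrt r$, and for decision lists with an exponent of order $\log r$. For general families, the query complexity cannot be made polynomial, and making it quasi-polynomial would settle the log-rank conjecture.

We have not obtained a bound polynomial in $r$ for decision lists or for halfspaces, and our lower bound does not exclude one. That bound applies to pair-query algorithms, and its family is not shown to have a computationally efficient learner. It would be of interest to remove either restriction, and to decide whether the converse of Corollary 6.2 holds.

## References

Abbasi-Yadkori, Y., Pál, D., & Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *Advances in Neural Information Processing Systems, 24.*

Ambainis, A. (2006). Polynomial degree vs. quantum query complexity. *Journal of Computer and System Sciences, 72,* 220–238.

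Arora, S., Khandeparkar, H., Khodak, M., Plevrakis, O., & Saunshi, N. (2019). A theoretical analysis of contrastive unsupervised representation learning. *Proceedings of ICML.*

Balcan, M.-F., & Blum, A. (2010). A discriminative model for semi-supervised learning. *Journal of the ACM, 57*(3).

Balcan, M.-F., & Feldman, V. (2015). Statistical active learning algorithms for noise tolerance and differential privacy. *Algorithmica, 72,* 282–315.

Bao, H., Niu, G., & Sugiyama, M. (2018). Classification from pairwise similarity and unlabeled data. *Proceedings of ICML.*

Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., & Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *Proceedings of STOC.*

Blum, A., & Mitchell, T. (1998). Combining labeled and unlabeled data with co-training. *Proceedings of COLT.*

Board, R., & Pitt, L. (1989). Semi-supervised learning. *Machine Learning, 4,* 41–65.

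Dunagan, J., & Vempala, S. (2008). A simple polynomial-time rescaling algorithm for solving linear programs. *Mathematical Programming, 114,* 101–114.

Erdős, P., & Rado, R. (1960). Intersection theorems for systems of sets. *Journal of the London Mathematical Society, 35,* 85–90.

Feldman, V. (2017). A general characterization of the statistical query complexity. *Proceedings of COLT.*

Fotakis, D., Kalavasis, A., Kontonis, V., & Tzamos, C. (2021). Efficient algorithms for learning from coarse labels. *Proceedings of COLT.*

Göös, M., Lovett, S., Meka, R., Watson, T., & Zuckerman, D. (2016). Rectangles are nonnegative juntas. *SIAM Journal on Computing, 45,* 1835–1869.

HaoChen, J. Z., Wei, C., Gaidon, A., & Ma, T. (2021). Provable guarantees for self-supervised deep learning with spectral contrastive loss. *Advances in Neural Information Processing Systems, 34.*

Hébert-Johnson, Ú., Kim, M., Reingold, O., & Rothblum, G. (2018). Multicalibration: Calibration for the (computationally-identifiable) masses. *Proceedings of ICML.*

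Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *Journal of the ACM, 45,* 983–1006.

Lovász, L., & Saks, M. (1993). Communication complexity and combinatorial lattice theory. *Journal of Computer and System Sciences, 47,* 322–349.

Lovett, S. (2016). Communication is bounded by root of rank. *Journal of the ACM, 63*(1).

Nisan, N., & Wigderson, A. (1995). On rank vs. communication complexity. *Combinatorica, 15,* 557–565.

O'Donnell, R., Wright, J., Zhao, Y., Sun, X., & Tan, L.-Y. (2014). A composition theorem for parity kill number. *Proceedings of CCC.*

Powers, R. T., & Størmer, E. (1970). Free states of the canonical anticommutation relations. *Communications in Mathematical Physics, 16,* 1–33.

Rivest, R. (1987). Learning decision lists. *Machine Learning, 2,* 229–246.

Rothvoss, T. (2014). A direct proof for Lovett's bound on the communication complexity of low rank matrices. arXiv:1409.6366.

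Zhang, Y., Charoenphakdee, N., Wu, Z., & Sugiyama, M. (2020). Learning from aggregate observations. *Advances in Neural Information Processing Systems, 33.*
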